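# An Exact Convergence Criterion for Homotopy Continuation in Constrained Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy methods for constrained multiobjective optimization are known to reach Karush–Kuhn–Tucker (KKT) points when the feasible set satisfies a cone avoidance condition. For the homotopy of Ogunleye, Yao, Zhang and Bui, we determine exactly when the path reaches the KKT set for every objective. At a nondegenerate reference point, the necessary and sufficient condition is that all KKT points of the squared distance to that point have even Morse index. For almost all reference points at once, the condition becomes local: every negative principal curvature of the feasible set must have even multiplicity.

Failure can also be the typical outcome. On a ball with round holes, the path succeeds with probability one for every objective when the dimension is odd. When the dimension is even, it succeeds with probability zero for a suitable polynomial objective, given any compactly supported density of initial data.

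## 1 Multiobjective Optimization and the Cone Avoidance Condition

Many multiobjective optimization (MOO) problems have nonconvex feasible sets, produced for example by obstacles, normalizations or spectral constraints. Let $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^s$ be smooth ($C^\infty$), and consider

$$\min f(x)\quad\text{subject to}\quad x\in\Omega=\{x: g(x)\le0,\ h(x)=0\}.\tag{1}$$

Write $\Omega^0=\{x\in\Omega:g(x)<0\}$, $\partial\Omega=\Omega\setminus\Omega^0$ and $I(x)=\{i:g_i(x)=0\}$. Let $T_x$ be the orthogonal complement of the vectors $\nabla h_j(x)$ and $\nabla g_i(x)$, $i\in I(x)$. Let $W^{++}$ be the set of positive weight vectors in $\mathbb R^p$ with sum one.

**Definition 1.** A point $x\in\Omega$ is a *KKT point* of a smooth function $\phi$ if there are $u\ge0$ and $v$ with

$$\nabla\phi(x)+J_g(x)^Tu+J_h(x)^Tv=0,\qquad u_ig_i(x)=0\quad(1\le i\le m).\tag{2}$$

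It is *nondegenerate* if $u_i>0$ for $i\in I(x)$ and the Hessian of $\phi+u^Tg+v^Th$ is nonsingular on $T_x$. Its *index* is the number of negative eigenvalues of this restricted Hessian. We call the point *even* or *odd* according to its index.

The KKT points of $w^Tf$, for $w\in W^{++}$, are Pareto-critical points of (1).

Probability-one homotopies go back to Chow et al. (1978). The combined homotopy interior point method was developed for convex programs by Lin et al. (1997), and for nonconvex programs under a normal cone condition by Feng et al. (1998). Song and Yao (2008) treated general MOO problems. Later variants relax the cone condition by changing the homotopy, using auxiliary vector fields (Zhao et al., 2012) or a deformation of the constraints (Yang et al., 2014). All of these results give sufficient conditions.

Ogunleye et al. (2026) prove global convergence of their homotopy under a reference-point cone avoidance condition. They observe that this condition fails on the unit circle. In fact it fails on every noncontractible set. This raises the question studied here: **on which feasible sets does the method itself work?**

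It is known that curves of stationary points can turn back, and the changes of index along them are well understood (Jongen et al., 1986; Guddat et al., 1990). Our sufficiency proof uses the classical orientation of homotopy paths (Garcia and Zangwill, 1981). Most of the work lies in the converse, which shows that every return permitted by orientation occurs for some objective when the feasible set has dimension at least two. That proof borrows the idea of one-dimensional convex integration (Gromov, 1986). A related flexibility question for the 2-jets of a single Morse function is studied by Chenciner and Laudenbach (2009).

The contributions are as follows.

1. Cone avoidance is replaced by a parity condition that is necessary and sufficient (Theorem 1). We know of no earlier condition of this kind for a combined homotopy.
2. The feasible sets on which the method works for every objective and almost every reference point are characterized by a pointwise curvature condition (Theorem 2). The solids in $\mathbb R^3$ with smooth boundary that satisfy it are classified.
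3. On feasible sets of dimension at least two and nonpositive Euler characteristic, a single polynomial objective can make the method fail from nearly all initial data (Theorem 3).

Section 2 proves the two criteria, and Section 3 treats the probability of failure. Section 4 gives examples, and Section 5 concludes.

## 2 Homotopy Theory without Cone Avoidance

### 2.1 Assumptions and Regularity Conditions

We assume throughout:

- **(A)** $\Omega$ is nonempty, bounded and connected, and $d:=n-s\ge1$.
- **(B)** At each $x\in\Omega$, the vectors $\nabla h_j(x)$ and $\nabla g_i(x)$, $i\in I(x)$, are linearly independent.

Then $\Omega$ is a compact $d$-manifold with corners, and its interior $\Omega^0$ is connected. The normal cone $\mathcal N(x)$ consists of the vectors

$$\nu=\sum_{i\in I(x)}u_i\nabla g_i(x)+\sum_jv_j\nabla h_j(x),\qquad u_i\ge0 .$$

For such a $\nu$, let $L_{x,\nu}$ be the symmetric operator on $T_x$ that represents the form $\sum u_i\nabla^2g_i(x)+\sum v_j\nabla^2h_j(x)$. Its eigenvalues are the *principal curvatures* in the direction $\nu$. They are nonnegative if $g$ is convex and $h$ is affine.

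**Definition 2.** For $a\in\mathbb R^n$, put $\rho(x)=\frac12\|x-a\|^2$. A *foot point* of $a$ is a KKT point of $\rho$, that is, a point $x\in\Omega$ with $a\in x+\mathcal N(x)$. We call $a$ *admissible* if all its foot points are nondegenerate and it has a unique nearest point $\pi(a)$ in $\Omega$.

The restricted Hessian at a foot point $x$ is $\mathrm{Id}+L_{x,a-x}$. We compare three conditions, of which the first is that of Ogunleye et al. (2026).

- **(C) Cone avoidance.** The point $a$ lies in $\Omega^0$ and is its own only foot point.
- **(P) Parity.** Every foot point of $a$ is even.
- **(E) Even curvature.** For all $x\in\Omega$ and $\nu\in\mathcal N(x)$, every negative eigenvalue of $L_{x,\nu}$ has even multiplicity.

If (C) holds, then $a$ is admissible and satisfies (P).

We use the following standard facts. For (i) and (ii), see Jongen et al. (2000). Part (iii) is the implicit function theorem along a compact arc.

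**Lemma 1.**

(i) *A nondegenerate KKT point persists, with its index, under $C^2$-small changes of $\phi$. If all KKT points are nondegenerate, they are finite in number, and such changes create no others.*

(ii) *If all KKT points of $\phi$ are nondegenerate, then $\Omega$ is homotopy equivalent to a cell complex with one $k$-cell for each KKT point of index $k$. For any smooth $\phi$ with no KKT point in $\{\phi\ge c\}$, the set $\Omega\cap\{\phi\le c\}$ is a deformation retract of $\Omega$.*

(iii) *Suppose a map from an open subset of $\mathbb R^{N+1}$ to $\mathbb R^N$ has a compact arc of regular zeros that meets a hyperplane only at its two ends, and transversally. Then every $C^1$-close map has such an arc nearby.*

**Lemma 2.** *The admissible points form an open set of full measure in $\mathbb R^n$, on which $\pi$ is continuous.*

*Proof.* The points with a given active set $I$ form a manifold $\Omega_I$ with tangent spaces $T_x$. Consider the map $(x,u,v)\mapsto x+\nu$ from the $n$-manifold $\Omega_I\times\mathbb R^I\times\mathbb R^s$ to $\mathbb R^n$. It is singular exactly where $\mathrm{Id}+L_{x,\nu}$ is singular. Its critical values form a null set by Sard's theorem, and so do the images of the hypersurfaces $u_i=0$.

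The nearest point is unique wherever the distance to $\Omega$ is differentiable, hence almost everywhere. Openness and continuity follow from Lemma 1(i). ∎

### 2.2 Homotopy Formulation

For data $\theta=(a,w^0,\mu)\in\Theta:=\mathbb R^n\times W^{++}\times\mathbb R^m_{++}$, consider

$$H=\begin{bmatrix}(1-t)(J_f^Tw+J_g^Tu)+J_h^Tv+t(x-a)\\ h(x)\\ \operatorname{diag}(u)g(x)+t\mu\\ (1-t)\big(1-\sum_iw_i\big)\mathbf 1-t\big(w^{3/2}-(w^0)^{3/2}\big)\end{bmatrix}=0,\tag{3}$$

where $x\in\Omega$ and $w,u\ge0$. With $a=x^0\in\Omega^0$ and $\mu_i=-u_i^0g_i(x^0)$, this is the homotopy of Ogunleye et al. (2026). We also allow other reference points $a$, in which case the path starts at $\pi(a)$.

**Lemma 3.** *Every solution of (3) with $0<t\le1$ has $w=w^0$.*

*Proof.* Each difference $w_i^{3/2}-(w_i^0)^{3/2}$ equals $c=\frac{1-t}{t}(1-\sum w_i)$. If $c>0$, then $\sum w_i>1$, which gives $c\le0$. The case $c<0$ is symmetric. ∎

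Define

$$F=(w^0)^Tf,\qquad b=-\sum_i\mu_i\log(-g_i),\qquad \Psi_t=\frac{t}{1-t}\rho+tb,\qquad\Phi_t=F+\Psi_t .$$

From now on, $D$ denotes differentiation along the manifold $\{h=0\}$. Eliminating $w,u,v$ identifies the solutions of (3) for $0<t<1$ with

$$Z=\{(x,t)\in\Omega^0\times(0,1):D\Phi_t(x)=0\}.$$

In a chart, the Jacobian of this equation is $[S,\beta]$, where

$$S=D^2\Phi_t(x),\qquad\beta=(1-t)^{-2}D\rho(x)+Db(x).\tag{4}$$

The covector $\beta$ does not depend on the objective. We call $Z$ *regular* if $[S,\beta]$ has rank $d$ at all its points. Put

$$V(S,\beta)=\big(\operatorname{adj}(S)\beta,\ -\det S\big).\tag{5}$$

This vector lies in the kernel of $[S,\beta]$. Its entries are the maximal minors up to sign, so it is nonzero exactly when the rank is $d$. Under a change of chart with Jacobian $J$, it transforms as a tangent vector multiplied by $(\det J)^2$. Hence it orients $Z$, whether or not $\Omega$ is orientable.

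**Lemma 4.** *For fixed $f,w^0,\mu$, the set $Z$ is regular for almost every $a\in\mathbb R^n$. For fixed $f$ and $\theta$, it is regular after $c^Tx$ is added to every $f_i$, for almost every $c\in\mathbb R^n$.*

*Proof.* The derivative of $D\Phi_t(x)$ with respect to $a$, or to $c$, is surjective. Apply the parametric Sard theorem. ∎

### 2.3 Initialization and Limiting Behavior

With $\lambda=(1-t)u$, system (3) becomes

$$(1-t)\nabla F+t(x-a)+J_g^T\lambda+J_h^Tv=0,\qquad h=0,\qquad\lambda_ig_i=-t(1-t)\mu_i .\tag{6}$$

This is the KKT system of $\rho$ at $t=1$, and that of $F$ at $t=0$.

**Lemma 5.**

(i) *The solutions of (6) with $x\in\Omega$, $\lambda\ge0$ and $t\in[0,1]$ form a compact set. Thus $Z$ accumulates at $t=1$ only at foot points, and at $t=0$ only at KKT points of $F$.*

(ii) *Let $z$ be a nondegenerate foot point and $t_0=1$, or a nondegenerate KKT point of $F$ and $t_0=0$. Near $(z,t_0)$, the set $Z$ is a single half-arc $(x_z(t),t)$, smooth up to $t_0$. Along it, $S$ is nonsingular and has the same index as $z$.*

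*Proof.* (i) If $(\lambda,v)$ were unbounded, normalizing and passing to a limit would give a linear dependence among the active gradients, contrary to (B).

(ii) By (B) and nondegeneracy, the Jacobian of (6) in $(x,\lambda,v)$ is invertible at $z$. The implicit function theorem gives the half-arc. Strict complementarity and the last equation of (6) give $g<0$ and $\lambda>0$ on it. By (i) and uniqueness of the multipliers at $z$, no other points of $Z$ lie near $(z,t_0)$.

Take a chart of $\{h=0\}$ whose last coordinates are the constraints active at $z$. Then $(1-t)S$ is a sum of two matrices. The first converges to the Hessian of the Lagrangian at $z$. The second is diagonal, with entries $\lambda_i/(-g_i)\to+\infty$ in the active positions and zeros elsewhere. Taking the Schur complement of the active block proves the last claim. ∎

For admissible $a$, the *homotopy path* $\Gamma$ is the component of $Z$ containing the half-arc at $\pi(a)$. We say that $\Gamma$ *succeeds* if $\inf_\Gamma t=0$. It then accumulates at Pareto-critical points, by Lemma 5(i). We say that $\Gamma$ *returns* if it is a regular arc whose other end also lies at $t=1$.

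**Lemma 6.** *Let $a$ be admissible and $Z$ regular. Then either $t\to0$ along $\Gamma$, or $\Gamma$ returns to an odd foot point. If $\Gamma$ accumulates at a nondegenerate KKT point of $F$ as $t\to0$, then it ends there, and that point is even.*

*Proof.* The set $\Gamma$ is a noncompact connected one-dimensional manifold, closed in $Z$. By Lemma 5(i), each set $Z\cap\{\epsilon\le t\le1-\epsilon\}$ is compact. Hence $t\to0$ or $t\to1$ along the second end of $\Gamma$. In the latter case, $\Gamma$ ends in the half-arc of a foot point.

The point $\pi(a)$ has index zero, so $V$ points away from the start of $\Gamma$. It therefore points toward the second end. By (5), $\det S<0$ on a final half-arc with $t$ increasing, and $\det S>0$ on one with $t$ decreasing. Apply Lemma 5(ii). ∎

### 2.4 Construction of Returning Paths

To prove a converse, we choose a curve, then a Hessian along it, and finally the objective. Call a quadruple $(S,\beta,e,\tau)$, with $S$ symmetric and $e\ne0$, *compatible* if $V(S,\beta)$ is a positive multiple of $(e,\tau)$.

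**Lemma 7.** *Let $\beta\neq0$ and $e\ne0$.*

(i) *If $\beta(e)>0$, or if $d\ge2$ and $\tau>0$, then some $S$ makes $(S,\beta,e,\tau)$ compatible.*

(ii) *If $\ell$ is a covector linearly independent of $\beta$, then the open set of symmetric matrices $S$ with $\ell(\operatorname{adj}(S)\beta)>0$ is connected.*

(iii) *Every quadruple close enough to a given compact set of compatible quadruples becomes compatible when $S$ is replaced by*

$$S+\frac{\zeta e^T+e\zeta^T}{\|e\|^2}-\frac{(\zeta^Te)\,ee^T}{\|e\|^4},\qquad\zeta=-Se-\tau\beta .\tag{7}$$

*This replacement leaves compatible quadruples unchanged.*

*Proof.* (i) Take $e$ as the first basis vector, write $\beta=(\beta_1,q)$, and set

$$S=\begin{pmatrix}-\tau\beta_1&-\tau q^T\\-\tau q&C\end{pmatrix}.$$

Then $Se+\tau\beta=0$, so it suffices to make the first entry of $V$ positive. By Cramer's rule, that entry is $\det C\,(\beta_1+\tau q^TC^{-1}q)$.

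If $\beta_1>0$, take $C=K\,\mathrm{Id}$ with $K$ large. If $\beta_1<0$, take $C=K\operatorname{diag}(-1,1,\dots,1)$ with $K$ large. If $\beta_1=0$, then $q\ne0$ and $\tau>0$, and $C=\mathrm{Id}$ works.

(ii) Choose coordinates in which $\beta$ and $\ell$ are the first two coordinate functions. Then

$$\ell(\operatorname{adj}(S)\beta)=-\det\begin{pmatrix}S_{21}&q_2^T\\q_1&C\end{pmatrix},$$

where $q_i=(S_{3i},\dots,S_{di})^T$ and $C=(S_{ij})_{i,j\ge3}$. The claim is clear for $d=2$.

For $d\ge3$, this expression is linear in $(S_{21},q_2)$. It is a nonzero linear function exactly when $[q_1,C]$ has rank $d-2$. The rank is smaller exactly when $Ck=0$ and $q_1^Tk=0$ for some unit vector $k$. These are $d-1$ independent linear conditions, and $k$ ranges over a sphere of dimension $d-3$. The pairs $(q_1,C)$ of smaller rank therefore form an algebraic set of codimension at least two, whose complement is connected. Our set is a bundle of open half-spaces over that complement.

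(iii) The new matrix $S'$ satisfies $S'e+\tau\beta=0$. By continuity, $V(S',\beta)$ has positive inner product with $(e,\tau)$. In particular it is nonzero, so the kernel of $[S',\beta]$ is a line containing both vectors. ∎

A *lift* of a curve $c(\sigma)=(\gamma(\sigma),t(\sigma))$ in $\Omega^0\times(0,1)$ is a smooth family of symmetric forms $S(\sigma)$ such that $(S,\beta(c),\dot\gamma,\dot t)$ is always compatible.

**Lemma 8.** *Let $d\ge2$, and let $\gamma:[0,1]\to\Omega$ be a smooth embedded arc with interior in $\Omega^0$. Let $t:(0,1)\to(0,1)$ be smooth. Suppose that $\beta\ne0$ along $c=(\gamma,t)$, that $\beta(\dot\gamma)>0$ or $\dot t>0$ at each point, and that lifts are given near both ends. Then $c$ can be changed on a compact subset of $(0,1)$, keeping $\gamma$ embedded, so that it has a lift agreeing with the given ones near the ends.*

*Proof.* By Lemma 7(i) and (iii), lifts exist near every parameter value. We can therefore lift $c$ with finitely many switches, near each of which two lifts $S^-$ and $S^+$ are defined. It suffices to remove one switch. Shift the parameter so that it occurs at $\sigma=0$, work in a chart, and put $\beta_*=\beta(c(0))$.

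Choose $\ell$ independent of $\beta_*$, and a small $r>0$, such that $\ell(\dot\gamma)>0$ on $[-r,2r]$. Lemma 7(ii) gives a smooth path $\Sigma(\omega)$, $0\le\omega\le1$, from $S^-(0)$ to $S^+(0)$ with $\ell(\operatorname{adj}(\Sigma)\beta_*)>0$. We take it constant near its ends. Choose a smooth $\kappa>0$ such that

$$P(\omega)=\kappa(\omega)V(\Sigma(\omega),\beta_*)-\dot c(0)$$

vanishes near $\omega=0$ and $\omega=1$, and extend $P$ by zero.

Let $\psi$ be a bump function supported in $(r/2,r)$ with integral one. For $0<\delta<r/2$, define $c_\delta=(\gamma_\delta,t_\delta)$ by $c_\delta(0)=c(0)$ and

$$\dot c_\delta(\sigma)=\dot c(\sigma)+P(\sigma/\delta)-\delta\,\psi(\sigma)\int_0^1P .$$

Then $c_\delta=c$ outside $[0,r]$, and $c_\delta-c=O(\delta)$. Up to an error $O(\delta)$, the velocity $\dot c_\delta$ equals $\kappa V(\Sigma,\beta_*)$, evaluated at $\sigma/\delta$, on $[0,\delta]$, and equals $\dot c$ elsewhere.

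Let $\tilde S=S^-$ for $\sigma\le0$ and $\tilde S=S^+$ for $\sigma\ge\delta$. In between, put

$$\tilde S(\sigma)=\Sigma(\sigma/\delta)+(1-\vartheta)\big(S^-(\sigma)-S^-(0)\big)+\vartheta\big(S^+(\sigma)-S^+(0)\big),$$

where $\vartheta=\vartheta(\sigma/\delta)$ is a smooth step from $0$ to $1$. The quadruples $(\tilde S,\beta(c_\delta),\dot\gamma_\delta,\dot t_\delta)$ lie within $O(\delta)$ of a fixed compact set of compatible quadruples. For small $\delta$, formula (7) turns $\tilde S$ into a lift of $c_\delta$ that equals $S^\pm$ outside $[0,r]$.

Finally, $\ell(\dot\gamma_\delta)>0$ on $[-r,2r]$ for small $\delta$, so $\gamma_\delta$ is an embedding there. The set $\gamma([0,r])$ has positive distance from the part of $\gamma$ with parameter outside $(-r,2r)$. Hence all of $\gamma_\delta$ is embedded for small $\delta$. ∎

**Lemma 9.** *Let $a$ be admissible and have an odd foot point $z$, and fix $\mu$. Then $\Gamma$ returns for some smooth $F$. If $d\ge2$, it can be made to return to $z$.*

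*Proof.* Put $z_0=\pi(a)$. If $d=1$, then $z$ is an interior local maximum of $\rho$. In that case, move from $z_0$ toward $z$ and replace $z$ by the first critical point met after $z_0$. This is again a local maximum, and $\rho$ increases on the segment traversed.

*Step 1: the ends.* Consider the half-arcs of Lemma 5 at $z_*\in\{z_0,z\}$ for a provisional objective $F_0$. Differentiating (6) at $t=1$ gives

$$\lambda_i\,Dg_i(z_*)\,x_{z_*}'(1)=\mu_i\quad(i\in I(z_*)),\qquad D^2\rho(z_*)\,x_{z_*}'(1)=D(F_0+b)(z_*)\quad(z_*\in\Omega^0).$$

We can thus choose $F_0$ so that both velocities are nonzero. If $d=1$, we can also make both half-arcs lie on the segment above.

Join the half-arcs by a smooth embedded arc $\gamma:[0,1]\to\Omega$, with $\gamma(\sigma)=x_{z_0}(1-\sigma)$ near $0$ and $\gamma(\sigma)=x_z(\sigma)$ near $1$. We require its interior to lie in $\Omega^0$ and to avoid the finitely many critical points of $\rho$. This is possible for $d\ge2$ because $\Omega^0$ is connected. For $d=1$, use the segment.

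*Step 2: the parameter $t$.* Let $\sigma^*=\min\{\sigma,1-\sigma\}$. Near an end in $\partial\Omega$, the norm $\|D\rho\|$ is bounded below and $\|Db\|=O(1/\sigma^*)$ along $\gamma$. Near an end in $\Omega^0$, the quantity $\|D\rho\|/\sigma^*$ is bounded below and $Db$ is bounded. Hence there is $\eta>0$ such that

$$(1-t)^2\|Db\|<\|D\rho\|\ \text{ at }\gamma(\sigma)\quad\text{whenever }0<1-t\le\min\{\sigma^*,\eta\}.\tag{8}$$

In this region, $\beta\ne0$.

On the initial half-arc, $S$ is positive definite and $S\dot\gamma=\beta$, so $\beta(\dot\gamma)>0$. Let $t(\sigma)=1-\sigma$ initially. Turn $t$ around within a small neighborhood of a point of this half-arc, in which $\beta(\dot\gamma)$ stays positive. From then on keep $\dot t>0$, stay in the region (8), and finish with $t(\sigma)=\sigma$.

Near the two ends, the Hessians of $F_0+\Psi_t$ are lifts, because $z_0$ is even and $z$ is odd. If $d\ge2$, Lemma 8 gives a modified curve with a global lift $S$. If $d=1$, then (8) gives $\beta(\dot\gamma)>0$ everywhere, and $S=-\dot t\beta/\dot\gamma$ is a lift.

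*Step 3: the objective.* Choose coordinates $(\sigma,y)$ on $\{h=0\}$ near the closed arc, with $\gamma(\sigma)=(\sigma,0)$. In these coordinates, put

$$\alpha(\sigma)=-D\Psi_{t(\sigma)}(\gamma(\sigma)),\qquad A(\sigma)=S(\sigma)-D^2\Psi_{t(\sigma)}(\gamma(\sigma)).$$

Near the ends these equal $DF_0$ and $D^2F_0$ along the arc, so they extend smoothly past the ends. The identity $S\dot\gamma+\dot t\beta=0$ gives $\dot\alpha=A\dot\gamma$. Write $\alpha=(\alpha_1,\alpha_y)$, let $A_{yy}$ be the $y$-block of $A$, and set

$$F(\sigma,y)=\int_0^\sigma\alpha_1+\alpha_y(\sigma)^Ty+\tfrac12y^TA_{yy}(\sigma)y .$$

Then $DF=\alpha$ and $D^2F=A$ along the arc. Extend $F$ smoothly to $\mathbb R^n$. The curve $(\gamma,t)$ is now a regular arc of $Z$ from $(z_0,1)$ to $(z,1)$. By Lemma 5(ii), it is $\Gamma$. ∎

### 2.5 Global Convergence Analysis

**Theorem 1.** *Suppose that (A) and (B) hold, and let $\theta=(a,w^0,\mu)$ with $a$ admissible.*

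(i) *If (P) holds, then $t\to0$ along $\Gamma$ for every $f$ for which $Z$ is regular. The set of accumulation points at $t=0$ is nonempty and consists of Pareto-critical points.*

(ii) *If (P) fails, there is a polynomial $f$ for which $\Gamma$ returns for all data in a neighborhood of $\theta$. The polynomials $f_1,\dots,f_{p-1}$ may be prescribed arbitrarily.*

*Proof.* Part (i) follows from Lemmas 5 and 6.

For (ii), take $F$ from Lemma 9. The closure of its path, together with the multipliers, is a compact arc of regular zeros of (6). It meets $t=1$ transversally at its two ends. By Lemma 1(iii), it persists under $C^2$-small changes of $F$ and small changes of $(a,\mu)$.

By Lemmas 1(i) and 2, the perturbed arc starts at the new nearest point. The signs $g<0$ and $\lambda>0$ hold near its start, and the last equation of (6) prevents them from changing. It is therefore the new path, and it returns.

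Now replace $F$ by a $C^2$-close polynomial and solve $\sum w_i^0f_i=F$ for $f_p$. A small change of $w^0$ is a $C^2$-small change of $F$. ∎

**Theorem 2.** *Under (A) and (B), the following are equivalent.*

(a) *For every $f$, $w^0$ and $\mu$, the path succeeds for almost every $a\in\mathbb R^n$.*

(b) *Every admissible $a$ satisfies (P).*

(c) *Condition (E) holds.*

*Proof.* Statements (a) and (b) are equivalent by Theorem 1 and Lemmas 2 and 4. The index of a foot point $x$ is the number of eigenvalues of $L_{x,a-x}$ below $-1$, so (c) implies (b).

Suppose that some $L_{x,\nu}$ has a negative eigenvalue of odd multiplicity. Choose $r>0$ so that $-1/r$ is not an eigenvalue and an odd number of eigenvalues lie below it. One of the two sides of the given eigenvalue provides such a choice. Perturb $\nu$ so that all $u_i$, $i\in I(x)$, are positive.

Then $x$ is a nondegenerate odd foot point of $x+r\nu$. By Lemmas 1(i) and 2, some nearby admissible point has an odd foot point, so (b) fails. ∎

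When $s=0$, Fubini's theorem shows that (E) gives success for almost every $(x^0,w^0,u^0)$ in the original formulation. When $s>0$, the set $\Omega^0$ is null in $\mathbb R^n$, and admissible feasible reference points are covered by Theorem 1.

Recall that a closed submanifold is *taut* if each of its nondegenerate squared distance functions has exactly $\dim H_k(\,\cdot\,;\mathbb Z_2)$ critical points of index $k$, for all $k$ (Cecil, 1997).

**Corollary 1.**

(i) *If $\Omega$ is not simply connected, or has nonzero homology in an odd degree, then (P) fails at every admissible point.*

(ii) *If $n=2$ and $s=0$, then (P) and (C) are equivalent for admissible $a\in\Omega^0$.*

(iii) *If $m=0$, then (E) holds exactly when $\Omega$ is taut and has no mod 2 homology in odd degrees.*

(iv) *Let $n=3$ and $s=0$, with at most one constraint active at each point. Then (E) holds exactly when $\Omega$ is a convex body minus finitely many open round balls whose closures are disjoint and lie in its interior.*

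*Proof.* Under (P), Lemma 1(ii) gives a complex with only even cells. Such a complex is simply connected, and its homology has one generator for each cell. This proves (i), and together with Theorem 2 it proves (iii).

In (ii), the only interior foot point is $a$, and boundary foot points have index at most one. Under (P), the complex is therefore a finite set of points. Since it is connected, there is only one foot point.

For (iv), the sets described clearly satisfy (E). Conversely, assume (E). On a component of $\partial\Omega$, consider the open set where some principal curvature is negative. All its points are umbilic, so the curvature is locally constant on it. Each of its components is therefore also closed.

Thus each boundary component either has nonnegative principal curvatures, or is a round sphere with $\Omega$ on its outside. Filling in these spheres gives a compact, connected, locally convex set. This set is convex by the Tietze–Nakajima theorem. ∎

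Cone avoidance is therefore sharp for planar regions, but not for solids. Part (iv) parallels the "Swiss cheeses" in Kuiper's (1984) study of taut sets.

## 3 Failure from Nearly All Initial Data

Theorem 1 produces an open set of failing data, which may be small. We now show that it can carry nearly all the probability when the Euler characteristic $\chi(\Omega)$ is nonpositive. The idea is to connect each even KKT point to an odd one by a short arc of $Z$, so that $\Gamma$ has no available endpoint at $t=0$.

### 3.1 Pairing the Critical Points

**Lemma 10.** *Let $d\ge2$ and $\chi(\Omega)\le0$. There is a smooth $F_0$, all of whose KKT points are nondegenerate and lie in $\Omega^0$, with the following property. There are finitely many disjoint arcs in $\Omega^0$ whose ends include all even KKT points. Each arc is the set $[-1,1]\times\{0\}$ in a chart $(\sigma,y)$ in which*

$$F_0=\phi(\sigma)+Q(y),\qquad Q(y)=\tfrac12\sum_{i=1}^{d-1}\epsilon_iy_i^2,\qquad\epsilon_i=\pm1,\tag{9}$$

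*where $\phi'>0$ on $(-1,1)$ and $\phi'$ has simple zeros at $\pm1$.*

*Proof.* *Step 1: the boundary.* If $\partial\Omega=\emptyset$, put $M=\Omega$. Otherwise let $\varphi=\sum_i\psi(g_i+\eta)$, where $\psi(r)=e^{-1/r}$ for $r>0$ and $\psi(r)=0$ for $r\le0$.

For small $\eta>0$, assumption (B) and compactness show that the vectors $\nabla h_j$ and the $\nabla g_i$ with $g_i\ge-\eta$ are independent at every feasible point. Hence $\varphi$ has no KKT point where it is positive. Fix $0<c<\psi(\eta)$ and put $M=\Omega\cap\{\varphi\le c\}$. This is a compact manifold with boundary contained in $\Omega^0$. By Lemma 1(ii), it is connected and $\chi(M)=\chi(\Omega)$.

By standard Morse theory (Milnor, 1965, §§4 and 8), $M$ has a Morse function $F_0$ whose critical points of index $k$ have value $k$, with exactly one point of index $0$. It has exactly one point of index $d$ if $\partial M=\emptyset$, and none otherwise. In the second case we take $F_0=\varphi+\text{const}$ near $\partial M$, and extend it to $\Omega$ by this formula. Pairs of critical points of indices $k$ and $k+1$, for $1\le k\le d-2$, can be added while keeping these properties.

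*Step 2: the pairs.* Set aside $-\chi(\Omega)$ odd critical points, and let $c_k$ count the remaining points of index $k$. Then $\sum(-1)^kc_k=0$. Define $q_{-1}=0$ and $q_k=c_k-q_{k-1}$. We have $q_0=1$, $q_d=0$ and $q_{d-1}=c_d\in\{0,1\}$.

Adding a pair of indices $k$ and $k+1$ increases $q_k$ by one and changes no other $q_j$. We may therefore assume that all $q_k\ge0$. Since $c_k=q_{k-1}+q_k$, the remaining points split into pairs, of which $q_k$ have indices $k$ and $k+1$.

*Step 3: the arcs.* If $q_k>0$, the level set $Y_k=F_0^{-1}(k+\frac12)$ is connected. Indeed, for $k\le d-2$ it arises from a sphere by surgeries on spheres of codimension at least two. For $k=d-1$, it is a sphere around the maximum.

Leave the lower point of each pair along an ascending axis of a Morse chart, and the upper point along a descending axis. Since $F_0^{-1}((k,k+1))\cong Y_k\times(k,k+1)$, these segments can be joined by a graph over $(k,k+1)$. The arcs can be made disjoint by general position if $d\ge3$. If $d=2$, there is at most one arc for each $k$.

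*Step 4: the charts.* At the two ends of an arc, the Morse charts give

$$F_0=k+\tfrac12(\sigma+1)^2+Q(y)\qquad\text{and}\qquad F_0=k+1-\tfrac12(\sigma-1)^2+Q(y),$$

with the same form $Q$ of index $k$. After reflecting $y_1$ at one end if necessary, extend these to a chart along the arc. Put $\phi(\sigma)=F_0(\sigma,0)$. On the middle part of the arc, replace $\sigma$ by $\phi^{-1}(F_0-Q(y))$. This new coordinate equals $\sigma$ on the arc and where the Morse charts are used, and it gives (9). ∎

**Lemma 11.** *In (9), write $y=(y_1,y')$ and use coordinates $(\sigma,r,y')$ with $r=y_1e^{\epsilon_1K\sigma}$. Let $\Delta$ be a closed disc neighborhood of the arc, and let $K$ be large. For every $\xi\ne0$, the equation*

$$D(F_0+\tau\xi r)=0\tag{10}$$

*has a compact arc of regular zeros in $\operatorname{int}\Delta\times\{\tau\ge0\}$ that joins the two critical points. This arc meets $\tau=0$ only at its ends, and transversally.*

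*Proof.* In the new coordinates, the $y_1$-term of $F_0$ is $\frac12\epsilon_1r^2e^{-2\epsilon_1K\sigma}$. Hence (10) reads

$$\phi'(\sigma)=Ky_1^2,\qquad y'=0,\qquad\tau\xi=-\epsilon_1y_1e^{-\epsilon_1K\sigma}.$$

For $|\sigma|\le1$, the first two equations define a closed curve through the two critical points. It is regular because the zeros of $\phi'$ are simple, and it lies in $\operatorname{int}\Delta$ for large $K$. The third equation defines $\tau$ on this curve. This function has simple zeros at the two critical points and opposite signs on the two halves of the curve. Take the half on which $\tau\ge0$. ∎

### 3.2 The Probability of Failure

We use the disc theorem (Palais, 1960; Hirsch, 1976, Chapter 8). Consider two embeddings of a finite disjoint union of closed $d$-discs in a connected $d$-manifold without boundary, where $d\ge2$. They differ by a compactly supported diffeomorphism, provided that they induce the same orientations when the manifold is orientable.

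**Theorem 3.** *Suppose that (A) and (B) hold, $d\ge2$ and $\chi(\Omega)\le0$. Let $\theta$ be drawn from any Borel distribution on $\Theta$ under which $a$ is almost surely admissible.*

(i) *If $\partial\Omega\ne\emptyset$ and the distribution has compact support, there is a polynomial $f$ for which $\Gamma$ returns with probability one.*

(ii) *If $m=0$, then for every $\varepsilon>0$ there is a polynomial $f$ for which $\Gamma$ returns with probability at least $1-\varepsilon$.*

*Proof.* Take $F_0$ from Lemma 10. Choose disjoint closed discs $\Delta_1,\dots,\Delta_N$ around its arcs, with the coordinates of Lemma 11.

*Step 1: choice of sites.* We find distinct points $x_j\in\Omega^0$, tangent vectors $e_j$ at these points, and a compact set $\mathcal K\subset\Theta$ such that

$$\xi_j(\theta):=D(\rho+b)(x_j)\,e_j\ne0\qquad(\theta\in\mathcal K,\ 1\le j\le N).$$

In case (i), let $\mathcal K$ be the support. By (B), some boundary point has exactly one active constraint $g_i$. Near it, choose a tangent vector field $e$ with $Dg_i\,e=1$. Then $D(\rho+b)e=\mu_i/(-g_i)+O(1)$, uniformly on $\mathcal K$. Any $N$ points of $\Omega^0$ close enough to that boundary point will do.

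In case (ii), $b=0$, and $D\rho$ has finitely many zeros for each admissible $a$. Thus $D\rho(x)e\ne0$ for almost every $(x,e)$. By Fubini's theorem, we can choose the $(x_j,e_j)$ so that all $\xi_j$ are nonzero almost surely. Inner regularity gives a suitable $\mathcal K$ of probability at least $1-\varepsilon$.

*Step 2: compression.* Take charts $\psi_j$ with $\psi_j(0)=x_j$ and $\partial_1\psi_j(0)=e_j$. For small $\delta>0$, embed $\Delta_j$ by

$$\iota_j(\sigma,r,y')=\psi_j(\delta r,\pm\delta^2\sigma,\delta^2y'),$$

choosing the sign to preserve orientation if $\Omega^0$ is orientable. The disc theorem extends these maps to a compactly supported diffeomorphism $\Lambda$ of $\Omega^0$.

Put $F=\delta^2F_0\circ\Lambda^{-1}$, extended smoothly to $\mathbb R^n$. Its KKT points are the images of those of $F_0$, with the same indices. With $t=\delta\tau$, we have

$$\delta^{-2}D(\Phi_t\circ\iota_j)=DF_0+\frac{\tau}{\delta}D\Big[\Big(\frac{\rho}{1-\delta\tau}+b\Big)\circ\iota_j\Big]\longrightarrow D\big(F_0+\tau\xi_j(\theta)r\big)\qquad(\delta\to0).$$

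The convergence is in $C^1$ on $\Delta_j\times[-T,T]$ for every $T$, uniformly for $\theta\in\mathcal K$.

The numbers $|\xi_j|$ are bounded above and away from zero on $\mathcal K$. By Lemmas 11 and 1(iii), we can therefore fix $\delta$ so that the following holds for all $\theta\in\mathcal K$:

$(*)$ *All KKT points of $F$ are nondegenerate, and the half-arc at each even one lies on a regular arc of $Z$ with both ends at $t=0$.*

*Step 3: polynomial objectives.* By Lemma 1 and compactness of $\mathcal K$, property $(*)$ persists whenever all the $f_i$ are sufficiently $C^2$-close to $F$. Choose such polynomials $f_i$. By Lemma 4 and Fubini's theorem, we can add a common small linear term so that $Z$ is almost surely regular.

Now let $\theta\in\mathcal K$, with $a$ admissible and $Z$ regular. If $t\to0$ along $\Gamma$, then by Lemma 6 the path ends in the half-arc of an even KKT point. By $(*)$, the component of $Z$ containing that half-arc does not approach $t=1$. This is a contradiction, so $\Gamma$ returns. ∎

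## 4 Examples

None of the following sets is contractible. By Lemma 1(ii), condition (C) fails at every reference point.

**Example 1 (Perforated Balls).** From the unit ball in $\mathbb R^n$, $n\ge2$, remove $N\ge1$ open balls whose closures are disjoint and lie in its interior. On the boundary of each hole there is one negative principal curvature, of multiplicity $n-1$.

If $n$ is odd, (E) holds, and the path succeeds from almost every initial point for every objective. If $n$ is even, then $\chi(\Omega)=1-N\le0$. Given any compactly supported density for $(x^0,w^0,u^0)$, Theorem 3(i) gives a polynomial objective with success probability zero. The simplest case is the planar annulus.

**Example 2 (Spheres).** On the unit sphere $\mathbb S^d$, the operators $L_{x,\nu}$ are the multiples of the identity. Hence (E) holds exactly when $d$ is even. Multiplying $a$ by a positive number only reparametrizes $t$, so we may draw $a$ uniformly from the sphere itself.

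| Dimension $d$ | Success probability |
|---|---|
| Even | Equal to one for every objective |
| Odd, $d\ge3$ | Arbitrarily small for suitable polynomial objectives |
| $d=1$ | At least $1/2$ for every objective |

The first two rows follow from Theorems 2 and 3(ii). For the last row, use an angle $\vartheta$ measured from $a$. The equation of $Z$ is $F'(\vartheta)=-\frac{t}{1-t}\sin\vartheta$. A returning path covers an open half circle from $a$ to $-a$, along which $F$ decreases with nonzero derivative. At most one component of $\{F'\ne0\}$ is longer than a half circle, so such points $a$ fill at most half of the circle. This shows that the hypothesis $d\ge2$ in Theorem 3 is needed.

**Example 3 (Unit Vectors and Prescribed Spectra).** Condition (E) passes to products, because $L_{x,\nu}$ is then block diagonal. It therefore holds for configurations of $N$ unit vectors in $\mathbb R^3$, although every feasible reference point has $2^N$ foot points.

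It also holds for the $N\times N$ Hermitian matrices with prescribed distinct eigenvalues, where $N\ge2$. These are defined by fixing $\operatorname{tr}X^k$ for $k=1,\dots,N$, and (B) follows from the Vandermonde determinant. By unitary invariance, it suffices to check (E) at a diagonal matrix $X$.

Conjugation by diagonal unitary matrices fixes $X$ and its normal space, so it commutes with each $L_{X,\nu}$. This torus has no nonzero fixed vector in $T_X$, which consists of the Hermitian matrices with zero diagonal. Every eigenspace of $L_{X,\nu}$ is therefore a sum of two-dimensional representations and has even dimension.

## 5 Conclusion and Future Work

Global convergence of the homotopy (3) is governed by a parity condition. Even foot points never obstruct the path, while a single odd foot point allows a polynomial objective to turn it back on an open set of data. This gives an exact curvature criterion, which extends the convergence guarantee to noncontractible feasible sets without changing the homotopy equations.

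The results concern smooth data and exact paths, and they do not address numerical path tracking. One quantitative question remains open. If $\chi(\Omega)>0$ and (E) fails, Theorem 1 gives an open set of failing data, but Theorem 3 does not apply. It is natural to ask whether, for $d\ge2$, the infimum of the success probability over all objectives always equals the probability that (P) holds.
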